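# Length of the Temperature Path of the Softmin Discrete Minimax Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmin discrete minimax classifier of Gilet, Guyomard, Destercke and Fillatre needs new equalizing priors at each value of its temperature parameter. This paper asks how far the classifier travels, and how often its most probable label changes, as this parameter runs from zero to infinity. With $K$ classes, $T$ discrete profiles and the 0-1 loss, we prove that the path has length $O(K^4T^3)$, whatever the data. If wrong predictions of a single label cost slightly more, the length can be exponential in $K+T$. On tables whose dimensions are polylogarithmic in $1/\gamma$, the worst-case number of label changes with margin $\gamma$ is $\gamma^{-1+o(1)}$ for the first loss and $\gamma^{-2+o(1)}$ for the second. The construction also shows that the entropic regularization path of a linear program can be exponentially long.

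**Keywords** Minimax classifier · Randomized decision rule · Entropic regularization · Regularization path

## 1 Introduction

A minimax classifier minimizes the largest class-conditional risk, which protects minority classes and limits the effect of prior shifts (Narasimhan et al., 2022; Choi and Seo, 2025). On a partitioned feature space, Gilet et al. (2024) approach this goal with a softmin rule. They fix a parameter $\lambda>0$ and search for priors at which all the risks per class coincide.

### 1.1 Varying the temperature

With fixed priors, increasing $\lambda$ only sharpens the rule, and the most probable label of each profile never changes. The equalizing priors, however, depend on $\lambda$. Two users with the same data and different temperatures may therefore see different labels ranked first. We ask how much of this movement is possible.

### 1.2 Regularization paths

The Lasso and support vector machine paths can have exponentially many linear pieces (Mairal and Yu, 2012; Gärtner et al., 2012). The log-barrier central path can have exponential total curvature (Allamigeon et al., 2018), although for generalized flows polynomially many segments approximate it up to multiplicative factors (Dadush et al., 2024). These results count turns or pieces rather than distance, and they concern other regularizers.

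For the entropy, which is the regularizer behind the softmin, Cominetti and San Martín (1994) and Weed (2018) describe the convergence at the end of the path, with constants that depend on the data. We know of no earlier exponential lower bound on the length of an entropic path, and of no data-independent polynomial bound in the minimax setting.

### 1.3 Contributions and organization

- Section 2 defines the path and gives a bound on its squared increments, valid for every loss.
- Section 3 proves that the 0-1 loss gives a path of polynomial length.
- Section 4 builds worst-case tables. They show that an arbitrarily small change of the loss allows exponential length, and that both resulting bounds on label changes have the right exponent.
- Section 5 concludes. The proofs are in the Appendix.

## 2 The temperature path

### 2.1 Background on the softmin criterion

There are $K\ge2$ classes and $T$ profiles. A *table* is a nonnegative $K\times T$ matrix $p$ whose rows sum to one, $p_{kt}$ being the frequency of profile $t$ in class $k$. A *rule* $x$ predicts label $l$ on profile $t$ with probability $x_{lt}$. For a loss $L$, its class-conditional risks are $R_k(x)=\sum_{t,l}L_{kl}\,p_{kt}\,x_{lt}$. The softmin rule with priors $\pi$ is

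$$x_{lt}\ \propto\ \exp\Big(-\lambda\sum_k L_{kl}\,\pi_k\,p_{kt}\Big).\tag{1}$$

We call $\pi$ a *root* at $\lambda$ if this rule has equal risks. The rule is then the softmin discrete minimax classifier. Put

$$H=T\ln K,\qquad E(x)=\sum_{l,t}x_{lt}\ln(Kx_{lt})\in[0,H].$$

**Proposition 1.** *The function $\lambda\max_kR_k(x)+E(x)$ has a unique minimizer $x^\lambda$. Whenever a root exists at $\lambda$, its softmin rule is $x^\lambda$.*

The path $\lambda\mapsto x^\lambda$ is thus defined for every loss. We write $r(\lambda)=\max_kR_k(x^\lambda)$.

### 2.2 How far can the classifier move?

We use the norm given by $\|x\|^2=\sum_t(\sum_l|x_{lt}|)^2$.

**Definition 1.** The *length* $\ell(I)$ of the path on an interval $I$ is the supremum of $\sum_i\|x^{\lambda_i}-x^{\lambda_{i-1}}\|$ over finite increasing sequences in $I$. We write $\ell=\ell((0,\infty))$.

A profile has $M$ *reversals of margin $\gamma$* if there are $\lambda_0<\dots<\lambda_M$ such that, at each $\lambda_i$, one label's probability exceeds all the others by at least $\gamma$, and this label differs between consecutive $\lambda_i$.

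Each reversal moves the rule by at least $2\gamma$, so $M\le \ell/(2\gamma)$.

**Proposition 2.** *For every loss and table, $r$ is nonincreasing, and every increasing sequence satisfies*

$$\sum_i\|x^{\lambda_i}-x^{\lambda_{i-1}}\|^2\le 2H.$$

*In particular, $M\le H/(2\gamma^2)$. Moreover, for every $\lambda>0$ and every integer $D\ge1$,*

$$\ell([\lambda,2\lambda])^2\le\lambda\,[r(\lambda)-r(2\lambda)],\qquad \ell([\lambda,2^D\lambda])\le\sqrt{DH}.\tag{2}$$

Both propositions are proved in Appendix A.1. They follow from standard convex duality, in the form of the Pythagorean inequality of Csiszár (1975). They do not bound $\ell$, because the classifier might keep moving over a very large number of doublings of $\lambda$. The next two sections show that this depends on the loss.

## 3 Polynomial length for the 0-1 loss

**Lemma 1.** *For the 0-1 loss, every table has a unique root $\pi^\lambda$ at every $\lambda>0$. Each weight $\theta_k(\lambda)=\lambda\pi^\lambda_k$ is nondecreasing in $\lambda$.*

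For this loss, Assumption 2 of Gilet et al. (2024) is therefore not needed to obtain a root. The proof is in Appendix A.2.

**Theorem 1.** *There is an absolute constant $C$ such that, for the 0-1 loss and every table,*

$$\ell\le CK^4T^3.$$

*Hence a profile has at most $CK^4T^3/(2\gamma)$ reversals of margin $\gamma$.*

The bound involves no sample size, smallest frequency or condition number. The proof, in Appendix A.3, writes the difference between $x^\lambda$ and an exact minimax rule as transfers of probability between classes. If these transfers still bring a significant improvement, then some nondecreasing quantity has recently passed one of a short list of levels. Each level is passed only once.

## 4 Worst-case tables

For a rational $\rho\in(0,1]$, let $L^\rho$ be the 0-1 loss modified by setting $L^\rho_{k1}=1+\rho$ for $k\ne1$. Only wrong predictions of the first label cost more.

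### 4.1 From linear programs to tables

Let $h(u)=u\ln u+(1-u)\ln(1-u)$. Consider a rational polytope $\mathcal P=\{\xi\in[0,1]^m:B\xi=b\}$ that meets $(0,1)^m$, and a rational vector $c$. Their entropic path is

$$\xi(\mu)=\operatorname*{argmin}_{\xi\in\mathcal P}\ \mu\,c\cdot\xi+\sum_{t=1}^m h(\xi_t).\tag{3}$$

**Lemma 2.** *Let $I\subset(0,\infty)$ be a compact interval and let $\zeta>0$. For the loss $L^\rho$, there are a rational table with $K,T=O(m)$, a constant $C_0>0$ and labels $i_t\ne j_t$ such that, for every $\mu\in I$:*

- *a root exists at $\lambda=C_0\mu$;*
- *on each profile $t\le m$, the probabilities of $i_t$ and $j_t$ are within $\zeta$ of $\xi_t(\mu)$ and $1-\xi_t(\mu)$.*

*The same holds for the 0-1 loss if $B$ is the incidence matrix of a connected loopless digraph, with its columns multiplied by positive capacities.*

The proof is in Appendix A.4.

### 4.2 Many reversals for the 0-1 loss

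**Theorem 2.** *For the 0-1 loss and every $n\ge1$, there is a rational table with $K,T=O(n)$ in which one profile has $2^n$ reversals of margin $2^{-n}/200$. They all occur in an interval $[\lambda_0,3\lambda_0]$.*

Appendix A.5 applies Lemma 2 to two copies of the network of Zadeh (1973). We use the version of Disser and Skutella (2015), who also run two copies in alternation.

### 4.3 Exponential length for a perturbed loss

By (2), a long path must keep moving over many scales. The following lemma produces $2^n$ steps of nearly equal height, at different scales, with $O(n)$ inequalities. For a function $f$, put

$$\mathcal C(f)=\{(a,b,g):\ a,b\ge0,\ 0\le g\le bf(a/b)\},$$

where $bf(a/b)$ is read as $0$ when $b=0$.

**Lemma 3.** *Let $N=2^n$ and $\zeta>0$. There are a concave nondecreasing function $f:[0,\infty)\to[0,1]$, with $f(0)=0$ and $f(1)=1$, and points $0<v_1<\dots<v_N\le1$ such that*

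$$\Big|f(wv_j)-\frac{j-1+\min(w,1)}N\Big|<\zeta\qquad\text{for all } j\le N,\ w\in\{\tfrac12,1,2\}.\tag{4}$$

*Moreover, $\mathcal C(f)$ is the projection of a cone defined by $9n+3$ rational linear inequalities. All the variables of this cone are bounded when $a$ and $b$ are.*

**Theorem 3.** *For the loss $L^\rho$ and every $n\ge1$, there is a rational table with $K,T=O(n)$ in which one profile has $4^n$ reversals of margin $2^{-n}/30$. A root exists throughout the interval where they occur. In particular,*

$$\ell\ge 2^n/15.$$

*Likewise, there are programs (3) in $m$ variables for which one coordinate of $\xi(\mu)$ has total variation $2^{\Omega(m)}$.*

The proofs are in Appendices A.6 and A.7. They borrow two general ideas: compact lifted descriptions of polygons (Ben-Tal and Nemirovski, 2001) and recursion over widely separated scales (Allamigeon et al., 2018).

Proposition 2 and Theorems 1–3 together give the exact exponents.

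**Corollary 1.** *Among tables with $K,T\le\ln^2(1/\gamma)$, the largest number of reversals of margin $\gamma$ is, as $\gamma\to0$,*

$$\gamma^{-1+o(1)}\ \text{ for the 0-1 loss},\qquad \gamma^{-2+o(1)}\ \text{ for every }L^\rho.$$

*No loss has a larger exponent than 2.*

## 5 Conclusion

The temperature path has polynomial length for the 0-1 loss, and an arbitrarily small change in one column of the loss destroys this guarantee.

The lower bounds are worst-case statements about tables with very large denominators. In particular, by (2), the temperatures in Theorem 3 must span exponentially many doublings. The polynomial $K^4T^3$ has not been optimized. It remains open to find its true order, and to decide whether ordinal or hierarchical losses give paths of polynomial length.

## References

Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1).

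Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2).

Choi, H. and Seo, D. (2025). Deep minimax classifiers for imbalanced datasets with a small number of minority samples. *arXiv:2502.16948*.

Cominetti, R. and San Martín, J. (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1).

Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A. (2024). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *STOC*.

Disser, Y. and Skutella, M. (2015). The simplex algorithm is NP-mighty. *SODA*.

Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1).

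Gilet, C., Guyomard, M., Destercke, S., and Fillatre, L. (2024). Softmin discrete minimax classifier for imbalanced classes and prior probability shifts. *Machine Learning*, 113.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML*.

Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P., and Agarwal, S. (2022). Consistent multiclass algorithms for complex metrics and constraints. *arXiv:2210.09695*.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2).

Végh, L. A. (2017). A strongly polynomial algorithm for generalized flow maximization. *Mathematics of Operations Research*, 42(1).

Weed, J. (2018). An explicit analysis of the entropic penalty in linear programming. *COLT*.

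Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5.

## Appendix A: Proofs

### A.1 Proof of Propositions 1 and 2

Write $\mathrm{KL}(y\|x)=\sum_{l,t}y_{lt}\ln(y_{lt}/x_{lt})$. If $x$ is the rule (1), substitution gives, for every rule $y$,

$$\lambda\,\pi\cdot R(y)+E(y)=\lambda\,\pi\cdot R(x)+E(x)+\mathrm{KL}(y\|x).\tag{5}$$

The left side is continuous, convex in $y$ and linear in $\pi$, on compact convex sets. It therefore has a saddle point $(x,\pi)$. By (5), the saddle points are exactly the pairs where $x$ is the rule (1) and $\pi\cdot R(x)=\max_kR_k(x)$. Every root gives such a pair. For any such pair, (5) yields

$$\mathrm{KL}(y\|x)\le\lambda\big[\max_kR_k(y)-\max_kR_k(x)\big]+E(y)-E(x).\tag{6}$$

Thus $x$ is the unique minimizer $x^\lambda$, which proves Proposition 1.

Let $\lambda<\lambda'$. Add the two instances of (6) that compare $x^\lambda$ and $x^{\lambda'}$, and apply Pinsker's inequality on each profile:

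$$\|x^{\lambda'}-x^\lambda\|^2\le(\lambda'-\lambda)\,[r(\lambda)-r(\lambda')].\tag{7}$$

Hence $r$ is nonincreasing. A single instance of (6) gives

$$\tfrac12\|x^{\lambda'}-x^\lambda\|^2+\lambda\,[r(\lambda)-r(\lambda')]\le E(x^{\lambda'})-E(x^\lambda).\tag{8}$$

Summing (8) proves the bound $2H$. The Cauchy–Schwarz inequality and (7) give the first part of (2). By (8), it follows that $\ell([\lambda,2\lambda])^2\le E(x^{2\lambda})-E(x^\lambda)$. Applying Cauchy–Schwarz over $D$ doublings gives the second part. ∎

### A.2 Proof of Lemma 1

For the 0-1 loss and $\theta=\lambda\pi$, the rule (1) is $x_{kt}\propto e^{\theta_kp_{kt}}$. Let $A_k(\theta)=\sum_tp_{kt}x_{kt}=1-R_k(x)$.

*Existence.* Take the priors of a saddle point, so that $a:=\min_kA_k=\pi\cdot A$. On each profile, the mean of the numbers $\theta_kp_{kt}$ under $x$ is at least their uniform mean. Summing over $t$ gives $a\ge1/K$. If $\pi_k>0$, then $A_k=a$. If $\pi_k=0$, then $x_{kt}\le1/K$ for every $t$, so $A_k\le1/K\le a$ and again $A_k=a$. Thus $\pi$ is a root.

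*Monotonicity.* We use the lattice comparison of Topkis (1978). Let $\theta,\theta'$ come from roots at $\lambda\le\lambda'$, and let $u=(\theta-\theta')^+$. The function $A_k$ is nonincreasing in every coordinate other than $k$. So, whenever $u_k>0$,

$$A_k(\theta-u)\ge A_k(\theta')=1-r(\lambda')\ge1-r(\lambda)=A_k(\theta).$$

Hence $u\cdot[A(\theta)-A(\theta-u)]\le0$. This quantity is the sum of the two KL divergences between the rules with weights $\theta$ and $\theta-u$. These rules therefore coincide, so $u_kp_{kt}$ does not depend on $k$. Summing over $t$ shows that $u$ is constant.

Since $\sum_k\theta_k\le\sum_k\theta'_k$, some coordinate of $u$ vanishes, so $u=0$. The case $\lambda=\lambda'$ gives uniqueness. ∎

### A.3 Proof of Theorem 1

Define the following functions of $\lambda$:

$$z_{kt}=\theta_kp_{kt},\qquad P_t=\ln\sum_ke^{z_{kt}},\qquad \Delta_{kt}=P_t-z_{kt}=-\ln x^\lambda_{kt}\ge0.$$

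By Lemma 1, $z_{kt}$ and $P_t$ are nondecreasing. Fix a rule $x^*$ minimizing $\max_kR_k$, and put $\varepsilon(\lambda)=r(\lambda)-\max_kR_k(x^*)\ge0$. Since $x^\lambda$ has equal risks,

$$\sum_tp_{kt}(x^*_{kt}-x^\lambda_{kt})\ge\varepsilon(\lambda)\qquad\text{for every }k.\tag{9}$$

Multiplying by $\theta_k$ and summing gives

$$\lambda\varepsilon(\lambda)+\sum_{k,t}x^*_{kt}\Delta_{kt}\le\sum_{k,t}x^\lambda_{kt}\Delta_{kt}\le H.\tag{10}$$

So the numbers $s_i=2^i\varepsilon(2^i)$ lie in $[0,H]$, and (2) gives $\ell\le\sum_{i\in\mathbb Z}\sqrt{s_i}$. We show that few of the $s_i$ are large.

**Step 1. Markers.** Let $\mathcal D$ consist of $1$ and of all positive sums $\sum y_{kt}\ln p_{kt}$, taken over the nonzero entries of $p$, with $y_{kt}\in\{-1,0,1\}$.

This set meets $O(KT\log KT)$ intervals $[2^i,2^{i+1})$. This is a lemma of Goemans (see Radzik, 1998). To check it, take $q$ such sums, each at least twice the previous one. Their $2^q$ subset sums are distinct, so $2^q\le(2q+1)^{KT}$.

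Fix $\tau\in(0,1)$. We attach *markers* to two families of nondecreasing functions:

- to $\chi_{kt}=x^*_{kt}z_{kt}$, the powers of two in $[\tau/2,\,2H]$;
- to $P_t$, the powers of two in $\bigcup_{d\in\mathcal D}[\tau/(2d),\,8K^2/(\tau d)]$.

There are $O\big(KT^2\log(KT)\log(KT/\tau)\big)$ markers in total.

Let $\lambda'=8^K\lambda$. Primes denote values at $\lambda'$, and unprimed values are taken at $\lambda$. A marker of a function $\varphi$ is *passed* if it lies in $(\varphi,\varphi']$. In Steps 2–4 we assume that no marker is passed, and we prove that

$$\lambda'\varepsilon(\lambda')\le2^KK^2T\,\tau.\tag{11}$$

The assumption has two consequences.

**(a)** If $\chi'_{kt}\ge\max(2\chi_{kt},\tau)$, then $\chi_{kt}>H$. Otherwise the largest power of two not exceeding $\min(\chi'_{kt},2H)$ would be passed.

**(b)** If $P'_t\ge2P_t$ and $d\in\mathcal D$, then $u=P'_td$ satisfies $ue^{-u/(2K)}\le\tau$. Otherwise, since $ue^{-u/(2K)}\le\min(u,8K^2/u)$, we would have $u\in[\tau,8K^2/\tau]$. The largest power of two not exceeding $P'_t$ would then be passed.

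**Step 2. Heavy transfers.** On each profile $t$, we can go from $x^{\lambda'}$ to $x^*$ by at most $K$ transfers of probability. A transfer is an arc $e=(j\to k,t)$ with an amount $0<m_e\le\min(x^{\lambda'}_{jt},x^*_{kt})$. Its weight $w_e=m_ez'_{kt}$ satisfies

$$w_e\le\chi'_{kt},\qquad w_e\le P'_t\,e^{-\Delta'_{jt}}.\tag{12}$$

Call $e$ *heavy* if $w_e>\tau$. Their use is inspired by the abundant arcs of generalized flow algorithms (Végh, 2017).

We claim that if $e$ is heavy and $\theta'_k\ge g\theta_k$ with $g\ge4$, then

$$P'_t\ge2P_t,\qquad z'_{jt}>P'_t/2,\qquad \theta'_j\ge(g/4)\,\theta_j.\tag{13}$$

By (12), (a) and (10), we have $x^*_{kt}z_{kt}>H\ge x^*_{kt}\Delta_{kt}$. So $P_t<2z_{kt}$, and $P'_t\ge gz_{kt}\ge gP_t/2$. Next, (b) with $d=1$ gives $P'_te^{-P'_t/2}\le\tau<w_e$. By (12), this forces $\Delta'_{jt}<P'_t/2$. Hence $p_{jt}>0$ and $z'_{jt}>P'_t/2\ge gP_t/4\ge gz_{jt}/4$. This proves (13).

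Let $k_0$ maximize $\theta'_k$, so that $\theta'_{k_0}\ge\lambda'/K\ge4^K\theta_{k_0}$. Let $Z$ be the set of classes from which $k_0$ can be reached along heavy arcs, including $k_0$. The distance to $k_0$ is at most $K-1$. By induction on this distance, the first two conclusions of (13) hold for every heavy arc with head in $Z$. Also, $\theta'>0$ on $Z$.

**Step 3. No profitable cycle.** Give each heavy arc with head in $Z$ the gain

$$\Gamma_e=(1-\tau/w_e)\,p_{kt}/p_{jt}.$$

Suppose that the gains along a simple directed cycle of such arcs have product greater than $1$. Let $d=\sum\ln(p_{kt}/p_{jt})$, summed over the cycle. Then $d>\tau/w_e$ for each of its arcs, and $d\in\mathcal D$. The weights $\theta'$ cancel around the cycle, so (13) gives

$$d=\sum\ln\frac{z'_{kt}}{z'_{jt}}\le\sum\ln\frac{P'_t}{z'_{jt}}\le\sum\frac{2\Delta'_{jt}}{P'_t}.$$

The cycle has at most $K$ arcs. One of them therefore has $\Delta'_{jt}\ge u/(2K)$, where $u=P'_td$. For this arc, (12) gives $\tau<w_ed\le ue^{-u/(2K)}$, which contradicts (b).

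**Step 4. A dual bound.** For $j\in Z$, let $\omega_j$ be $\theta'_{k_0}$ times the largest product of gains along a heavy path from $j$ to $k_0$. By Step 3, a simple path attains this maximum, and $\omega_{k_0}=\theta'_{k_0}$. Put $\omega_j=0$ outside $Z$.

For heavy arcs with head in $Z$, we have $\omega_j\ge\Gamma_e\omega_k$. By (13), they also satisfy $\Gamma_e\le2\theta'_j/\theta'_k$, so $\omega\le2^K\theta'$ coordinatewise. It follows that every transfer satisfies

$$m_e(\omega_kp_{kt}-\omega_jp_{jt})\le2^K\tau.$$

Indeed, the left side is at most $0$ if $k\notin Z$, at most $2^Kw_e$ if $e$ is not heavy, and at most $\tau\omega_k/\theta'_k$ in the remaining case.

Multiply (9), taken at $\lambda'$, by $\omega_k$ and sum over $k$. As there are at most $KT$ transfers, we obtain $\varepsilon(\lambda')\,\lambda'/K\le KT\,2^K\tau$. This is (11).

**Step 5. Summation.** For $s\in(0,H]$, take $\tau=s/(2^KK^2T)<1$. If $s_i>s$, then by (11) a marker is passed between $\lambda=2^{i-3K}$ and $\lambda'=2^i$. By monotonicity, each marker accounts for at most $3K$ indices $i$. Therefore

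$$\#\{i:s_i>s\}=O\Big(K^2T^2\log(KT)\,\big[K+\log T+\log(H/s)\big]\Big).$$

Finally,

$$\ell\le\int_0^H\#\{i:s_i>s\}\,\frac{ds}{2\sqrt s}=O\big(\sqrt H\,K^2T^2\log(KT)\,(K+\log T)\big)=O(K^4T^3).\qquad∎$$

### A.4 Proof of Lemma 2

Fix a rational $\xi^0\in\mathcal P\cap(0,1)^m$. We first construct a nonnegative rational matrix $q$ with two properties:

1. In column $t$, the score $\sum_kL_{kl}q_{kt}$ is minimized by exactly two labels $i_t,j_t$, and $q_{j_tt}>0$.
2. The matrix $A_{kt}=(L_{ki_t}-L_{kj_t})q_{kt}$ has rank $K-1$, and $\mathcal P=\{\xi\in[0,1]^m:A\xi=A\xi^0\}$.

By the first property, the columns of $A$ sum to zero.

*The 0-1 loss.* Take the nodes as classes and the arcs as profiles. Give both endpoints of an arc a mass equal to its capacity. Then $A=B$ for a suitable order of the two labels, and its rank is $K-1$ by connectedness.

*The loss $L^\rho$.* Replace $\xi$ by $(\xi,1-\xi)$ and $c$ by $(2c,0)$. This doubles $m$ and the objective, and preserves the path. The sum of the coordinates is now constant on $\mathcal P$.

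Choose a rational basis $\mathbf 1,\beta_3,\dots,\beta_K$ of the linear forms that are constant on $\mathcal P$. By adding multiples of $\mathbf 1$ and rescaling, we may assume $0\le\beta_{kt}<1$. Set

$$q_{1t}=1+\rho+\rho\sum_{k\ge3}\beta_{kt},\qquad q_{2t}=1,\qquad q_{kt}=\beta_{kt}\quad(k\ge3).$$

The labels $i_t=1$ and $j_t=2$ have equal scores, and a label $l\ge3$ scores $1-\beta_{lt}>0$ more. Rows $2,\dots,K$ of $A$ are $(1+\rho)\mathbf 1,\rho\beta_3,\dots,\rho\beta_K$. Both properties follow.

*Completing the table.* In both cases we make three modifications.

- For each class $k$, add a profile with a mass $b_k>0$ of class $k$ and a mass $3b_k$ of another class $k'$. Its unique best label is $k'$. Choose the $b_k$ so that the unnormalized risks are all equal when these profiles receive their best labels and the original profiles follow $\xi^0$.
- For a small rational $\eta>0$, add $\eta c_t/L_{j_ti_t}$ to $q_{j_tt}$ for each $t\le m$.
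- Give each class a profile of its own, so that all rows have the same sum $S$. Take $S$ large and independent of $\eta$.

The table is $p=q/S$.

For $y\perp\mathbf 1$, take $\lambda\pi=S\,[(\mu/\eta)\mathbf 1+y]$, so that $\lambda=SK\mu/\eta$. Let $\eta\to0$. The following limits are uniform for $\mu\in I$ and bounded $y$. Every label that does not minimize the unperturbed score has probability tending to $0$. The probability of $i_t$ on profile $t$ tends to

$$X_t(y,\mu)=\big(1+\exp[\mu c_t+(A^\top y)_t]\big)^{-1}.$$

The projection of $S\,R(x)$ on $\mathbf 1^\perp$ tends to $A\,(X(y,\mu)-\xi^0)$.

Since $h$ has infinite slope at $0$ and $1$, the point $\xi(\mu)$ lies in $(0,1)^m$. Its Lagrange conditions read $\xi(\mu)=X(y_\mu,\mu)$, for a unique $y_\mu\perp\mathbf 1$ that is continuous in $\mu$. As $A^\top$ is injective on $\mathbf 1^\perp$ and $A\xi(\mu)=A\xi^0$,

$$\big\langle A(X(y,\mu)-\xi^0),\ y-y_\mu\big\rangle<0\qquad\text{for }y\ne y_\mu.$$

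Fix a small radius. By compactness, for small $\eta$ and all $\mu\in I$, the projected risk vector satisfies the same inequality on the sphere of this radius around $y_\mu$. By Brouwer's theorem it vanishes somewhere inside the sphere. The corresponding priors are positive for small $\eta$, so they form a root. A small enough radius, followed by a small enough $\eta$, gives accuracy $\zeta$. ∎

### A.5 Proof of Theorem 2

**The counting network.** The network $Z_0$ is a single arc $s_0\to t_0$ of capacity $1$ and cost $0$. To obtain $Z_i$, add nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$:

- $s_i\to s_{i-1}$ and $t_{i-1}\to t_i$, of cost $0$;
- $s_i\to t_{i-1}$ and $s_{i-1}\to t_i$, of cost $(2^i-1)/2$.

Let $\phi_i(F)$ be the least cost of sending $F\in[0,2^i]$ from $s_i$ to $t_i$. We check by induction that $\phi_i$ has slope $j$ on $(j,j+1)$.

If an amount $g$ crosses $Z_{i-1}$, the least cost is $\phi_{i-1}(g)+(2^i-1)(F-g)/2$, which decreases with $g$. The largest feasible $g$ is $\min(F,2^i-F)$. So $\phi_i=\phi_{i-1}$ on $[0,2^{i-1}]$. For $j\ge2^{i-1}$, the slope is $-(2^i-j-1)+2^i-1=j$.

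**Two coupled copies.** Let $N=2^n$ and $W=100N$. Take two copies of $Z_n$, with terminals $(s,t)$ and $(s',t')$, carrying flows $F_1$ and $F_2$. Add three arcs of capacity $W$: the arc $t'\to s$ of cost $N$, the arc $t\to s'$ of cost $N+\frac12$, and a *probe* $t\to t'$ of cost $0$. Choose the node supplies so that conservation forces their flows to be, respectively,

$$W/4+F_1,\qquad W/4+F_2,\qquad (W-1)/2+F_1-F_2.$$

Next we make the entropy of the arcs inside the copies negligible. Replace each such arc $u\to w$, of capacity $\kappa$, by a new node of demand $\kappa$. Join $u$ to this node at the original cost, join $w$ to it at cost $0$, and raise the supply of $w$ by $\kappa$. The new arcs carry the old flow and its complement to $\kappa$. Give them capacity $1/\delta$. As $\delta\to0$, their terms in (3) tend to zero uniformly.

The resulting digraph is connected and has $O(n)$ nodes and arcs. Every arc of $Z_n$ lies on a path between its terminals, so a small positive flow gives a feasible point of the open cube.

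Minimizing over the internal flows, the limiting objective is, up to a constant,

$$\mu\big[\phi_n(F_1)+NF_1+\phi_n(F_2)+(N+\tfrac12)F_2\big]+J(F_1,F_2),\tag{14}$$

where

$$J=h\Big(\frac14+\frac{F_1}W\Big)+h\Big(\frac14+\frac{F_2}W\Big)+h\Big(\frac12+\frac{F_1-F_2-1/2}W\Big).$$

It is strictly convex on $[0,N]^2$. So, for each $\mu$, the optimal $(F_1,F_2)$ converges to its minimizer as $\delta\to0$.

**The alternation.** The function $\nu(F)=-h'(1/4+F/W)/W$ decreases on $[0,N]$ and takes values in $[1/W,\,1.1/W]$. For $i=1,\dots,2N$, put

$$(F_1,F_2)=(\lceil i/2\rceil,\lfloor i/2\rfloor),\qquad b_i=N+\tfrac i2-\tfrac14,\qquad \mu_i=\nu(F_2)/b_i.$$

At this point, the subdifferential of the bracket in (14) contains

$$[N+F_1-1,\ N+F_1]\times[N+F_2-\tfrac12,\ N+F_2+\tfrac12],$$

and hence contains $[b_i-\frac14,b_i+\frac14]^2$.

We have $h''\le16/3$ on $[\frac14,\frac12]$, and $|h'(\frac12+y)|\le5|y|$ for $|y|\le\frac14$. So both partial derivatives of $J$ are within $8/W^2$ of $-\mu_ib_i$. Since $8/W^2<1/(8NW)\le\mu_i/4$, the point minimizes (14) at $\mu_i$.

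The $\mu_i$ decrease strictly, and $\mu_1/\mu_{2N}<3$. Along them, the probe coordinate alternates between $\frac12+\frac1{2W}$ and $\frac12-\frac1{2W}$. Take $\delta$ small, then apply Lemma 2 with a small $\zeta$. This gives $2N-1\ge2^n$ reversals of margin $1/(2W)=2^{-n}/200$. ∎

### A.6 Proof of Lemma 3

For $n=0$, take $f(v)=\min(v,1)$ and $v_1=1$. The cone is defined by $0\le g$, $g\le a$ and $g\le b$.

Suppose that $f$ is given for some $n$. The function $F(a,b)=bf(a/b)$ is continuous, concave, and nondecreasing in both arguments. For an integer $W\ge2$, define

$$G(v)=F\big(\min(W^4v,\ 1+Wv),\ \min(1+W^3v,\ W)\big),\qquad \tilde f=\frac12\min(G,1)+\frac{G}{2W}.$$

Both functions are concave and nondecreasing. We have $G(0)=0$, $G\le W$ and $G(1)=W$. So $\tilde f$ takes values in $[0,1]$, with $\tilde f(0)=0$ and $\tilde f(1)=1$.

Fix $v>0$ and let $W\to\infty$. Then $G(v/W^4)\to F(\min(v,1),1)=f(v)$. For large $W$ we also have $G(v)=Wf(v+1/W)\ge1$. Therefore

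$$\tilde f(v/W^4)\to\frac{f(v)}2,\qquad \tilde f(v)\to\frac{1+f(v)}2.$$

For large $W$, (4) thus holds for $\tilde f$ with the $2N$ points $v_j/W^4$ and $v_j$.

By monotonicity and homogeneity of $F$, a nonnegative triple $(\tilde a,\tilde b,\tilde g)$ lies in $\mathcal C(\tilde f)$ if and only if some $(a,b,g)\in\mathcal C(f)$ satisfies

$$a\le W^4\tilde a,\qquad a\le\tilde b+W\tilde a,\qquad b\le\tilde b+W^3\tilde a,\qquad b\le W\tilde b,$$

$$2\tilde g\le g+g/W,\qquad 2\tilde g\le\tilde b+g/W.$$

With the three sign conditions, this adds nine inequalities to a single copy of $\mathcal C(f)$. Boundedness is inherited. ∎

### A.7 Proof of Theorem 3

Let $N=4^n$ and $\kappa=2^{-n}$. Take $f$ from Lemma 3 with $N$ steps and $\zeta=1/(16N)$. Put

$$U_1(v)=1+f(v),\qquad U_2(v)=1+f(2v)-\kappa^2/4.$$

By (4), for every $j$,

$$(U_1-U_2)(v_j)\ge\kappa^2/8,\qquad (U_1-U_2)(v_j/2)\le-\kappa^2/8.\tag{15}$$

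Also, $v_j<v_{j+1}/2$, because $f(v_j)<f(v_{j+1}/2)$.

**A polytope with oscillating slices.** Consider the triples $(v,s,y)$ such that

$$0\le v\le1,\qquad s\ge0,\qquad |y|\le\tfrac14,\qquad s+\kappa y\le U_1(v),\qquad s-\kappa y\le U_2(v).$$

By Lemma 3, they form the projection of a bounded rational polytope $\mathcal Q$ with $O(n)$ inequalities. Let

$$J(s,y)=h(s/8)+h(\tfrac12+y).$$

This function is strictly convex. Since $s\le2$, we have $\partial_sJ\le-(\ln3)/8<-1/8$.

For fixed $v$, the minimizer of $J$ therefore has $s=\min(U_1-\kappa y,\ U_2+\kappa y)$. Suppose that $U_1-U_2\ge\kappa^2/8$. For $y\le\kappa/16$, this minimum is $U_2+\kappa y$. The derivative of $J(U_2+\kappa y,\,y)$ is then less than $-\kappa/8+5\max(y,0)$, so the minimizer has $y\ge\kappa/40$. The opposite case is symmetric.

By (15), the minimizer has $y\ge\kappa/40$ on each slice $v=v_j$, and $y\le-\kappa/40$ on each slice $v=v_j/2$.

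**Reduction to the form (3).** Let $\sigma_1,\dots,\sigma_q$ be the slacks of those inequalities of $\mathcal Q$ that are not identically tight. For a small rational $\delta>0$, consider the map

$$\xi=\big(s/8,\ \tfrac12+y,\ \delta\sigma_1,\dots,\delta\sigma_q\big).$$

It is injective on the affine hull of $\mathcal Q$, because $\mathcal Q$ is bounded. It sends $\mathcal Q$ onto the intersection of a rational affine space with $[0,1]^{q+2}$, and it sends the relative interior into the open cube. Choose $c$ so that $c\cdot\xi$ equals $v$ up to a constant. The objective in (3) becomes

$$\mu v+J(s,y)+\sum_ih(\delta\sigma_i),$$

and the last sum tends to zero uniformly as $\delta\to0$.

Both $U_1$ and $U_2$ are nondecreasing, and both are strictly larger at $1$ than at $v_{N-1}$. So, for small $\delta$, the solution at $\mu=0$ has $v>v_{N-1}$. The solution is continuous in $\mu$, and $v\to0$ as $\mu\to\infty$. At increasing positive values of $\mu$, it therefore visits

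$$v_{N-1},\quad v_{N-1}/2,\quad\dots,\quad v_1,\quad v_1/2.$$

At each visit it minimizes $J+\sum_ih(\delta\sigma_i)$ on the slice. As $\delta\to0$, its coordinates $(s,y)$ converge to the unique minimizer of $J$ on that slice. For small $\delta$, the $2N-2$ visits thus have $|y|\ge\kappa/50$, with alternating signs. The coordinate $\frac12+y$ has total variation at least $(2N-3)\kappa/25\ge2^n/25$, in a program with $O(n)$ variables. This proves the last assertion of the theorem.

**The table.** Apply Lemma 2, with a small $\zeta$, on an interval containing these values of $\mu$. A root exists on the whole corresponding interval of $\lambda$. The profile of the coordinate $\frac12+y$ has $2N-3\ge4^n$ reversals of margin $\kappa/30$. Hence $\ell\ge4^n\cdot2\kappa/30=2^n/15$. ∎
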